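# SHARP VC DIMENSIONS FOR DEEP NEURAL NETWORKS WITH BOUNDED-RANK WEIGHT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank weight matrices are common in deep neural networks (DNNs), but their effect on the VC dimension is only partly understood. For ReLU networks of width $n$, depth $L$ and rank at most $r$, earlier work gave an upper bound $\mathcal O(nrL^2\log(nrL))$ and a lower bound $\Omega(nr)$. We prove that the VC dimension equals
$$\left(\tfrac12+o(1)\right)r(2n-r)L^2\log_2 n,$$
uniformly over all ranks $1\le r\le n$, when $L\to\infty$ and $L=n^{o(1)}$. Its order is $nrL^2\log n$ whenever $4\le L\le \mathrm{poly}(n)$. We also prove a new upper bound for arbitrarily deep networks. For bounded rank, it removes the factor $\log L$ for ReLU and lowers the cubic depth dependence for piecewise polynomial activations to quadratic. In particular, rank-one networks with activation $\max(0,t)^d$ have VC dimension $(1+o(1))nL^2\log_2 n$ for every fixed $d\ge1$, however $n$ and $L$ tend to infinity.

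## 1 INTRODUCTION

Many DNNs have weight matrices of low rank, either because they have been compressed or because training favors such matrices (Galanti et al., 2022). It is natural to ask how much this structure helps generalization. For binary classification without assumptions on the data, the answer is governed by the VC dimension (Anthony & Bartlett, 1999).

Early VC bounds concerned threshold networks (Baum & Haussler, 1989). In 1995, Goldberg and Jerrum handled piecewise polynomial computations by counting the sign patterns of all polynomials that a computation might test. Bartlett, Maiorov and Meir (1998) counted one layer at a time and obtained lower bounds by bit extraction. Bartlett et al. (2019) refined both methods. For ReLU networks with $W$ parameters, they proved the upper bound $\mathcal O(WL\log W)$ and constructed architectures attaining $\Omega(WL\log(W/L))$. For fully connected networks without a rank constraint, the constructions of Shen et al. (2022) give the order $n^2L^2\log n$. Whether more is possible at superpolynomial depth is open; see Nagler (2026) for the corresponding approximation question.

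For structured matrices, Thomas et al. (2018) proved VC upper bounds under low displacement rank, and Pinto et al. (2025) proved norm-dependent bounds under low rank. Experiments of Seo et al. (2021) suggested that the bound of Bartlett et al. might be tight for low-rank networks.

The closest work is *VC Dimensions for Deep Neural Networks with Bounded-Rank Weight Matrices*, cited below as [BR]. For a fixed piecewise polynomial activation of degree $d$, its Theorems 2 and 3 give
$$\mathcal O\big(nrL^2(\log(nL)+L\log d)\big).\tag{1}$$
Its Theorem 6 gives the lower bound $\Omega(nr)$ for ReLU networks of depth $\Theta(r)$. These bounds leave the dependence on depth undetermined.

**Our Contributions.** We improve both sides.

- For ReLU, we determine the VC dimension including its leading constant, for every rank, when $L\to\infty$ and $L=n^{o(1)}$. We determine its order when $4\le L\le\mathrm{poly}(n)$.
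- For every fixed piecewise polynomial activation, we prove the upper bound $\mathcal O(nr^2L^2\log(2n/r))$ at all depths. For bounded rank, this is optimal for every continuous piecewise polynomial activation that is not a polynomial. Hence (1) is not tight for deep low-rank networks.
- For rank one, we find the leading constant for ReLU and all its powers, with no relation imposed between width and depth.

Section 2 fixes notation, and Section 3 proves the upper bounds. Section 4 states the consequence for generalization. Section 5 gives the lower bound and the main result, Theorem 6. Section 6 lists what remains open. Auxiliary proofs and the details of the construction are in the Appendix.

## 2 PRELIMINARY

Logarithms have base 2, $[n]=\{1,\dots,n\}$, and $\sigma(t)=\max(0,t)$. Implied constants are absolute unless a subscript or the text indicates a dependence. The function $\operatorname{sign}$ takes values in $\{-1,0,1\}$, while $\operatorname{sgn}(t)$ is $1$ for $t>0$ and $-1$ otherwise.

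**Definition 1** (VC Dimension). *A class $\mathcal F$ of $\{-1,1\}$-valued functions shatters a finite set if it realizes every labeling of that set. We write $VCD(\mathcal F)$ for the supremum of the sizes of shattered sets.*

**Definition 2** (Activations and Patterns). *A function $\psi$ is piecewise polynomial, with $p\ge1$ breakpoints $\xi_1<\dots<\xi_p$ and degree at most $d\ge1$, if it is a polynomial of degree at most $d$ on each of the $p+1$ complementary open intervals. The pattern of $\boldsymbol z\in\mathbb R^n$ is $(\operatorname{sign}(z_i-\xi_j))_{i\in[n],j\in[p]}$.*

Once the pattern is fixed, each $\psi(z_i)$ is a fixed polynomial in $z_i$ of degree at most $d$.

**Definition 3** (Bounded-Rank Fully Connected Neural Networks). *Let $1\le r\le n$ and $L\ge2$, and fix an input dimension between $1$ and $n$. As in [BR], a BRFCNN computes*
$$\boldsymbol h_0=\boldsymbol x,\qquad \boldsymbol h_\ell=\psi(\boldsymbol W_\ell\boldsymbol h_{\ell-1}+\boldsymbol b_\ell)\quad(1\le\ell<L),\qquad f(\boldsymbol x)=\boldsymbol W_L\boldsymbol h_{L-1}+b_L\in\mathbb R,$$
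*where each hidden layer has at most $n$ units and each $\boldsymbol W_\ell$ has rank at most $r$. The class of all resulting classifiers $\operatorname{sgn}\circ f$ is $\mathcal F_\psi(n,r,L)$.*

Our results hold for every allowed input dimension. The lower bounds use one input coordinate. For the upper bounds, padding with zero weights lets us assume that the input and all hidden layers have size $n$.

## 3 UPPER BOUNDS OF VC DIMENSIONS FOR BRFCNNS

The proof of (1) pays for the degree of the network polynomials once in every layer. We pay for it once per block of layers. This is affordable because a rank-$r$ layer admits only a short list of patterns, and there are few possible lists.

### 3.1 Preliminary Results on Sign Vectors

We use two classical results.

**Lemma 1** (Warren, 1968; Goldberg & Jerrum, 1995). *A family of $M$ real polynomials of degree at most $\Delta\ge1$ in $w$ variables attains at most $(8e\Delta\max\{1,M/w\})^w$ sign vectors in $\{-1,0,1\}^M$.*

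The usual statement assumes $M\ge w$. The other case follows by adding polynomials.

**Lemma 2** (Björner et al., 1999, Chapter 3). *If $\boldsymbol G\in\mathbb R^{M\times k}$ has rank $k$, then the signs of its $k\times k$ minors determine the set $\{\operatorname{sign}(\boldsymbol G\boldsymbol y):\boldsymbol y\in\mathbb R^k\}$.*

This is the fact that the chirotope of a vector configuration determines its covectors.

### 3.2 Free Variables Counting

A *$D$-chart* is a family of BRFCNNs indexed by $(\theta_1,\dots,\theta_L)\in(\mathbb R^D)^L$, in which the weights and biases of layer $\ell$ are polynomials of degree at most two in $\theta_\ell$.

**Lemma 3.** *The classifiers in $\mathcal F_\psi(n,r,L)$ are covered by at most $6^{nL}$ $D$-charts with $D=3nr$. If $\psi=\sigma^d$, the same holds with $D=r(2n-r)$.* (See Appendix A.1.)

### 3.3 Pattern Counting

Put
$$R=(8enp/r)^r.$$
This expression increases with $r$ on $[1,n]$, so $R\ge 8enp$.

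**Lemma 4.** *There is a family of at most $R^{8nr}$ lists, each containing at most $R$ patterns, with the following property. For every $\boldsymbol W\in\mathbb R^{n\times n}$ of rank at most $r$ and every $\boldsymbol b\in\mathbb R^n$, one list contains the patterns of all vectors $\boldsymbol W\boldsymbol h+\boldsymbol b$, $\boldsymbol h\in\mathbb R^n$.* (See Appendix A.2.)

The bound on the length of a list is the bottleneck effect known from counting linear regions (Serra et al., 2018). The bound on the number of lists adapts the count of order types by Goodman & Pollack (1986) and Alon (1986).

### 3.4 Upper Bounds of VC Dimensions

The next argument interpolates between the method of Bartlett et al. (1998), which corresponds to $s=1$, and that of Goldberg & Jerrum (1995), which corresponds to $s=L$.

**Theorem 1.** *Let $D$ be as in Lemma 3. For $s\in[L]$, put*
$$K=\lceil L/s\rceil,\qquad E=\frac{DsK(K+1)}2,\qquad A=24L^3d^LB,$$
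*where $B=8enp$ if $s=1$ and $B=R^{s+8}$ otherwise. Then*
$$VCD(\mathcal F_\psi(n,r,L))\le E\log(2A\log A).$$

*Proof.* Suppose that $m$ inputs are shattered. We have $E\ge DL\ge nrL$, so we may assume $m\ge D$.

Fix a chart. If $s>1$, also fix a list from Lemma 4 for each hidden layer, and consider only parameters for which the patterns of all inputs belong to these lists. By Lemmas 3 and 4, every classifier is covered by one such choice.

Fix an input and prescribe patterns for the layers before layer $\ell$. Evaluating the network with the prescribed polynomial pieces expresses each pre-activation of layer $\ell$ as a polynomial in $\theta_1,\dots,\theta_\ell$. The degrees satisfy $\Delta_1\le2$ and $\Delta_{\ell+1}\le d\Delta_\ell+2$, so they are at most $\Delta=2Ld^L$.

Divide the layers into $K$ consecutive blocks of length $s$, the last possibly shorter. A *history* through block $k$ records the patterns of all $m$ inputs in the first $k$ blocks. In the output layer it records the sign of the output.

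Fix a history through block $k-1$. Consider every input, every layer $\ell$ of block $k$, and every choice of listed patterns for the layers of this block that precede $\ell$. For each such choice, form the polynomials "pre-activation minus breakpoint" of layer $\ell$, or the output polynomial if $\ell=L$. This gives at most $msnpR^{s-1}$ polynomials in at most $ksD$ variables.

Their signs determine the history through block $k$. Indeed, for each input they give the true pattern in the first layer of the block. That pattern selects the correct polynomials for the second layer, and so on. By Lemma 1 with $w=ksD$, the fixed history therefore has at most
$$\big(8e\Delta\,np\,R^{s-1}m/D\big)^{ksD}$$
extensions. The exponents sum to $E$ over $k\in[K]$.

There are at most $6^{nL}\le6^E$ charts. If $s>1$, there are at most $R^{8nrL}\le R^{8E}$ choices of lists. Using $8enp\le R$ when $s>1$, we obtain in both cases
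$$2^m\le(6\Delta Bm/D)^E.$$
Since $sK\le2L$ and $(K+1)/2\le L$, we have $E/D\le2L^2$. Hence $x=m/E$ satisfies $2^x\le Ax$. The function $2^x/x$ increases for $x\ge2$, and it exceeds $A$ at $x=2\log A$ because $A\ge24$. Thus $x\le2\log A$, and so $2^x\le2A\log A$. $\square$

**Theorem 2.** *For every piecewise polynomial $\psi$, all $1\le r\le n$ and all $L\ge2$,*
$$VCD(\mathcal F_\psi(n,r,L))=\mathcal O\Big(nrL^2\Big(r\log\frac{2np}{r}+\log d\Big)\Big).$$

*Proof.* Take $s=L$ and $D=3nr$ in Theorem 1. Then $E=3nrL$ and $\log A=\mathcal O(L(\log R+\log d))$. Finally, $\log(2A\log A)\le2\log A$. $\square$

**Theorem 3.** *(a) For all $1\le r\le n$ and $L\ge2$,*
$$VCD(\mathcal F_\sigma(n,r,L))\le r(2n-r)\binom{L+1}2\big(\log n+3\log L+\log\log(nL)+\mathcal O(1)\big).$$
*(b) For every fixed integer $d\ge1$, as $n,L\to\infty$,*
$$VCD(\mathcal F_{\sigma^d}(n,1,L))\le(1+o(1))\,nL^2\log n.$$

*Proof.* For (a), take $s=1$ and $D=r(2n-r)$. Then $E=D\binom{L+1}2$ and $A=192e\,nL^3$.

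For (b), take $D=2n-1$ and $s=\lceil\max\{\sqrt L,\,L/\sqrt{\log n}\}\rceil$. Since $s=o(L)$,
$$Es\le D(L+s)(L+2s)/2=(1+o(1))nL^2.$$
Since $s\to\infty$ and $L=o(s\log n)$,
$$\log A=(s+8)\log(8en)+\mathcal O_d(L)=(1+o(1))s\log n.$$
Theorem 1 gives the claim. $\square$

### 3.5 Comparison with Earlier Upper Bounds

Fix the activation. Besides (1), one can apply the bound $\mathcal O(WU)$ of Bartlett et al. (2019), where $U$ is the number of units, to a network with factored matrices. This gives $\mathcal O(n^2rL^2)$. Theorem 2 is never larger than this in order, and it is smaller when $r=o(n)$. For bounded rank, the comparison is as follows.

| Activation | Better of the two earlier bounds | Theorem 2 |
|---|---|---|
| ReLU | $nL^2\min\{n,\log(nL)\}$ | $nL^2\log n$ |
| Degree $d\ge2$ | $nL^2\min\{n,L+\log n\}$ | $nL^2\log n$ |

For example, with squared ReLU and $L=n$, the bound falls from $n^4$ to $n^3\log n$.

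## 4 GENERALIZATION ERRORS FOR ReLU BRFCNNS

**Definition 4** (Sample Complexity). *Let $m_{\mathcal F}(\epsilon,\delta)$ be the least sample size for which some learner achieves the following under every distribution: with probability at least $1-\delta$, its zero-one risk is at most $\epsilon$ above the infimum of the risk over $\mathcal F$.*

A class of VC dimension $V\ge1$ satisfies $m_{\mathcal F}(\epsilon,\delta)=\Theta((V+\log(1/\delta))/\epsilon^2)$ for $0<\epsilon,\delta<1/64$ (Anthony & Bartlett, 1999, Chapters 4 and 5). Substituting Theorem 6(b) of the next section gives the following.

**Theorem 4.** *Fix $c>0$. For sufficiently large $n$, all $1\le r\le n$, $4\le L\le n^c$ and $0<\epsilon,\delta<1/64$,*
$$m_{\mathcal F_\sigma(n,r,L)}(\epsilon,\delta)=\Theta_c\left(\frac{nrL^2\log n+\log(1/\delta)}{\epsilon^2}\right).$$

**Remark 1.** *Remark 3 of [BR] obtains a factor $\sqrt r$ in an upper bound on the error. Theorem 4 shows that, in this range, no learner avoids that factor in the worst case.*

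## 5 LOWER BOUNDS OF VC DIMENSIONS FOR BRFCNNS

Our construction uses bit extraction (Bartlett et al., 1998; 2019). Standard implementations pass several real registers between layers and lose constant factors in width and depth. A rank-one layer transmits only one real number, and a sharp constant requires almost every parameter to store data.

We therefore build the network around a single scalar map. The orbit of an input under this map selects a stored word. The words are stored in small perturbations of the weights and biases. A small displacement of the input adds a marker to the selected word, and all remaining layers scan for the marked bit.

**Theorem 5.** *Let $d,N,q\ge1$, $1\le r\le N$ and $L\ge4$ be integers, and put $Q=2^{q+1}(q+1)$. If $n\ge N+(d+1)(Q+7)$, then*
$$VCD(\mathcal F_{\sigma^d}(n,r,L))\ge q\,\big(2Nr-(r-1)^2\big)\binom{L-2}2.$$
*The shattering uses scalar inputs and nonzero real outputs.* (See Appendices A.3–A.6.)

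Together with Section 3, this yields our main result.

**Theorem 6.** *(a) If $n,L\to\infty$ and $\log L=o(\log n)$, then, uniformly in $1\le r\le n$,*
$$VCD(\mathcal F_\sigma(n,r,L))=\left(\tfrac12+o(1)\right)r(2n-r)L^2\log n.$$

*(b) Fix $c>0$. For sufficiently large $n$, all $1\le r\le n$ and $4\le L\le n^c$,*
$$VCD(\mathcal F_\sigma(n,r,L))=\Theta_c(nrL^2\log n).$$

*(c) Fix an integer $d\ge1$. If $n,L\to\infty$ in any manner, then*
$$VCD(\mathcal F_{\sigma^d}(n,1,L))=(1+o(1))\,nL^2\log n.$$

*(d) Let $\psi$ be continuous and piecewise polynomial, but not a polynomial. For $n\ge n_0(\psi)$, all $1\le r\le n$ and all $L\ge4$,*
$$VCD(\mathcal F_\psi(n,r,L))=\Omega_\psi(nrL^2\log n).$$
*For fixed $r$, it is $\Theta_{\psi,r}(nL^2\log n)$.*

*Proof.* Fix $d$ and let $n$ be large. Choose
$$q=\lfloor\log n-2\log\log n\rfloor,\qquad N=n-(d+1)(Q+7),\qquad r'=\min\{r,N\}.$$
Then $Q=\mathcal O(n/\log n)$, so $\gamma=N/n=1-\mathcal O_d(1/\log n)$. We have $\gamma r\le r'\le N$, and $x(2N-x)$ increases on $[0,N]$. Therefore
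$$2Nr'-(r'-1)^2\ge r'(2N-r')\ge\gamma^2r(2n-r).$$
Theorem 5 with rank $r'$ gives, for all $r\le n$ and $L\ge4$,
$$VCD(\mathcal F_{\sigma^d}(n,r,L))\ge\Big(1-\mathcal O_d\Big(\frac{\log\log n}{\log n}\Big)\Big)\,r(2n-r)\binom{L-2}2\log n.\tag{2}$$
Parts (a), (b) and (c) follow from (2) and Theorem 3.

For (d), let $\psi$ have degree at most $d$. Take the ReLU networks giving (2) at width $n'=\lfloor n/(d+1)\rfloor$ and rank $\min\{r,n'\}$, and convert them to $\psi$-networks by Lemma 5 in Appendix A.3. This proves the lower bound. Theorem 2 matches it for fixed $r$. $\square$

**Remark 2.** *For scalar inputs, the condition $L\ge4$ in (b) cannot be weakened uniformly in $r$. A ReLU network with $L\le3$ has at most $(n+1)^2$ linear pieces, so the VC dimension is $\mathcal O(n^2)$ even at full rank.*

## 6 CONCLUSION AND FUTURE WORK

We have determined the leading term of the VC dimension of ReLU BRFCNNs for every rank at growing subpolynomial depth, and its order at polynomial depth. For bounded rank, we have determined the order at every depth $L\ge4$, also for activations of higher degree.

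Two gaps remain when the rank grows. For ReLU at superpolynomial depth, our bounds differ by a factor $\mathcal O(\min\{r,\log L/\log n\})$. This regime includes the open full-rank problem mentioned in Section 1. For degree $d\ge2$, they differ by a factor $\mathcal O(r)$. In addition, our construction uses real weights of unrestricted size and precision, and it would be interesting to find the constant under limits on these.

## REFERENCES

[BR] *VC dimensions for deep neural networks with bounded-rank weight matrices.* Manuscript.

N. Alon. The number of polytopes, configurations and real matroids. *Mathematika*, 1986.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

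P. Bartlett, V. Maiorov and R. Meir. Almost linear VC dimension bounds for piecewise polynomial networks. *NIPS*, 1998.

E. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. *Oriented Matroids*, 2nd edition. Cambridge University Press, 1999.

T. Galanti, Z. Siegel, A. Gupte and T. Poggio. SGD and weight decay provably induce a low-rank bias in neural networks. Preprint, 2022.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

J. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete & Computational Geometry*, 1986.

T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

A. Pinto, A. Rangamani and T. Poggio. On generalization bounds for neural networks with low rank layers. *ALT*, 2025.

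D. Seo, H. Wang, D. Papailiopoulos and K. Lee. Empirical study on the effective VC dimension of low-rank neural networks. *ICML Workshop on Over-parameterization*, 2021.

T. Serra, C. Tjandraatmadja and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 2022.

H. Siegelmann and E. Sontag. On the computational power of neural nets. *JCSS*, 1995.

A. Thomas, A. Gu, T. Dao, A. Rudra and C. Ré. Learning compressed transforms with low displacement rank. *NeurIPS*, 2018.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *JMLR*, 2024.

## A APPENDIX

### A.1 PROOF OF LEMMA 3

*Proof.* For general $\psi$, write each hidden weight matrix as $\boldsymbol U\boldsymbol V$, with $\boldsymbol U\in\mathbb R^{n\times r}$ and $\boldsymbol V\in\mathbb R^{r\times n}$. Including biases, every layer uses at most $3nr$ variables, so one chart suffices.

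Let $\psi=\sigma^d$. If a hidden unit has bias $b\ne0$, divide its bias and incoming weights by $|b|$, and multiply its outgoing weights by $|b|^d$. This changes neither the function nor any rank. A positive rescaling of the output leaves the classifier unchanged. We may thus assume that all biases belong to $\{-1,0,1\}$, which leaves at most $3^n$ choices per layer.

In each hidden weight matrix, choose $r$ columns spanning the column space. There are at most $2^n$ choices of their positions. Given these positions, the matrix is $[\boldsymbol U\mid\boldsymbol U\boldsymbol V]$ up to a fixed column permutation, with $\boldsymbol U\in\mathbb R^{n\times r}$ and $\boldsymbol V\in\mathbb R^{r\times(n-r)}$. This uses $r(2n-r)$ variables. The output row uses $n\le r(2n-r)$ variables. $\square$

### A.2 PROOF OF LEMMA 4

*Proof.* For $\boldsymbol U\in\mathbb R^{n\times r}$ and $\boldsymbol b\in\mathbb R^n$, let $\mathcal P(\boldsymbol U,\boldsymbol b)$ be the list of patterns of $\boldsymbol U\boldsymbol z+\boldsymbol b$, $\boldsymbol z\in\mathbb R^r$. If $\boldsymbol W=\boldsymbol U\boldsymbol V$, this list contains the patterns of all $\boldsymbol W\boldsymbol h+\boldsymbol b$. Lemma 1, applied to $np$ affine functions of $r$ variables, bounds its length by $R$.

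To count the lists, let $\boldsymbol G$ have the $np$ rows $(\boldsymbol U_{i,\cdot},\,b_i-\xi_j)$, followed by the $r+1$ unit vectors. It has rank $r+1$. The list is obtained from the vectors $\operatorname{sign}(\boldsymbol G\boldsymbol y)$ by keeping those whose last entry is positive and restricting them to the first $np$ entries. By Lemma 2, the list is determined by the signs of the maximal minors of $\boldsymbol G$. The number of these minors is
$$\binom{np+r+1}{r+1}\le(2enp/r)^{r+1}\le R^2.$$
They have degree at most $r+1$ in the $n(r+1)$ entries of $(\boldsymbol U,\boldsymbol b)$. Since $R\ge(8e)^r$, we have $8e(r+1)\le R^2$. Lemma 1 bounds the number of lists by
$$\big(8e(r+1)R^2\big)^{n(r+1)}\le R^{4n(r+1)}\le R^{8nr}.\qquad\square$$

### A.3 CHANGING THE ACTIVATION

Simulating ReLU by finite differences is a known technique (see Zhang et al., 2024). We need the observation that it preserves rank constraints.

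**Lemma 5.** *Let $\psi$ be continuous and piecewise polynomial of degree at most $d$, but not a polynomial. Consider a network with $\sigma$-units and $\psi$-units whose output is nonzero on a finite set $X$. One can replace each $\sigma$-unit by $d+1$ $\psi$-units without increasing any rank or changing the output signs on $X$.*

*Proof.* Choose a breakpoint $\xi$ whose adjacent polynomials differ. Let $k\in[d]$ be the least order at which their derivatives at $\xi$ differ. Then $\chi=\psi^{(k-1)}$ is continuous near $\xi$, with one-sided derivatives $\chi'_-\ne\chi'_+$ at $\xi$. As $\epsilon\downarrow0$,
$$\frac{\chi(\xi+\epsilon t)-\chi(\xi)}\epsilon\longrightarrow\chi'_-t+(\chi'_+-\chi'_-)\sigma(t)$$
locally uniformly. Near $\xi$, the function $\chi$ is a uniform limit of difference quotients of order $k-1$, each using $k$ translates of $\psi$. Also, $t$ is the locally uniform limit of $(\psi(\zeta+\epsilon t)-\psi(\zeta))/(\epsilon\psi'(\zeta))$, where $\zeta$ is a smooth point with $\psi'(\zeta)\ne0$. Thus $\sigma$ is a locally uniform limit of functions
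$$a_0+\sum_{i=1}^{d+1}a_i\psi(b_it+c_i).$$

Substitute such a function for every $\sigma$. By induction over the layers, the outputs on $X$ converge to the original outputs, so their signs eventually agree. The constants are absorbed into biases. Each new weight matrix is the old one multiplied on the left and on the right by other matrices, so its rank does not increase. $\square$

### A.4 BIT EXTRACTION WITH ONE REGISTER

We separate the digits by gaps, as in the Cantor encoding of Siegelmann & Sontag (1995). Recall that $Q=2^{q+1}(q+1)$.

**Lemma 6.** *There are a continuous piecewise linear function $g:\mathbb R\to[-2,2]$, vanishing outside $[-3,3]$ and having at most $Q+4$ breakpoints, and numbers $\mu_\omega$ for $\omega\in\{1,2,\dots\}\times[q]$, with the following property. For every $s\ge1$ and $y\in\{-1,1\}^{[s]\times[q]}$, there is a nonempty open interval $I_y$ such that*
$$w+\mu_\omega\in[0,1]\qquad\text{and}\qquad g^{\circ s'}(w+\mu_\omega)=2y_\omega$$
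*for all $w\in I_y$, $\omega\in[s]\times[q]$ and $s'\ge s$.*

*Proof.* Identify the integers $0\le a<2^q$ with the sign vectors $(a(1),\dots,a(q))\in\{-1,1\}^q$. A *digit* is an integer $\nu=a+2^qk$ with $0\le k\le q$. There are $Q/2$ digits, and the intervals $J_\nu=[2\nu/Q,(2\nu+1)/Q]\subset[0,1]$ are disjoint. On $J_\nu$, define
$$g(t)=\begin{cases}Qt-2\nu,&k=0,\\ 2a(k),&k\ge1.\end{cases}$$
Set $g(2)=2$, $g(-2)=-2$, and $g(t)=0$ for $|t|\ge3$. Interpolate linearly elsewhere. Put $\mu_{(i,k)}=2^{q+1}kQ^{-i}$.

Given $y$, let $a_j$ encode its $j$-th row, and set
$$I_y=\sum_{j=1}^s2a_jQ^{-j}+(0,Q^{-s}).$$
For $w\in I_y$, we have
$$w+\mu_{(i,k)}=\sum_{j=1}^s2\nu_jQ^{-j}+z_sQ^{-s},$$
where $z_s\in(0,1)$, $\nu_i=a_i+2^qk$, and $\nu_j=a_j$ for $j\ne i$. Define $z_{j-1}=(2\nu_j+z_j)/Q$. Backward induction gives $z_{j-1}\in J_{\nu_j}$ and $z_0=w+\mu_{(i,k)}$. Hence $g(z_{j-1})=z_j$ for $j<i$, and $g(z_{i-1})=2y_{(i,k)}$. This last value is a fixed point of $g$. $\square$

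### A.5 THE STORAGE NETWORK

From now on, $\psi=\sigma^d$ and $C=2N+3$. Define
$$c(t)=\sigma(-t-1)-2\sigma(-t-N-2),\qquad S(t)=4C\sigma(t-\tfrac12)+\sum_{j=1}^Nu_j\psi(t-j),$$
and put $T=c+S$. Then $T(t)=t+C$ for $t\le-N-2$, and $T=S$ on $[-1,\infty)$.

**Lemma 7.** *There are nonzero $u_1,\dots,u_N$ such that, for every $j\in[N]$ and $z\in[-C,C]$, some point $\tau_j(z)\in(j,j+1)$ satisfies $S(\tau_j(z))=z$ and $S'(\tau_j(z))\ne0$.*

*Proof.* Let $S_j$ be $S$ with the sum truncated after $j$ terms, so that $S=S_j$ on $(-\infty,j+1]$. We choose the coefficients in order, maintaining $|S_{j-1}(j)|\ge2C$. Initially, $S_0(1)=2C$.

Put $a=S_{j-1}(j)$ and $u_j=-a\epsilon^{-d}$. As $\epsilon\downarrow0$, the function $x\mapsto S_j(j+\epsilon x)$ converges to $a(1-x^d)$ in $C^1([1/4,2])$. On this interval the limit has nonvanishing derivative. Its endpoint values have opposite signs and absolute values at least $3C/2$. For sufficiently small $\epsilon<1/2$, the required points therefore exist, and also
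$$|S_j(j+1)|=|S_{j-1}(j+1)-a\epsilon^{-d}|\ge2C.\qquad\square$$

Fix these coefficients and points. The network depends on a number $\eta>0$ and on *data* $\alpha_k,\beta_k\in\mathbb R^N$ and $M_k\in\mathbb R^{N\times N}$ for $k\in[L-1]$, where $M_1=0$ and $\operatorname{rank}M_k\le r-1$. Starting from $t_1=x$ and $h_0=0$, it computes
$$h_{k,j}=\psi\big(t_k-j+\eta\beta_{k,j}+\eta(M_kh_{k-1})_j\big)\qquad(j\in[N]),\tag{3}$$
$$t_{k+1}=\eta g(t_k/\eta)+c(t_k)+4C\sigma(t_k-\tfrac12)+\sum_{j=1}^N(u_j+\eta\alpha_{k,j})h_{k,j}.\tag{4}$$
Its output is $t_L$.

The function $t\mapsto\eta g(t/\eta)$ is a linear combination of at most $Q+4$ translates of $\sigma$, with the slope jumps as coefficients. So hidden layer $k$ consists of the $N$ storage units (3) and at most $Q+7$ ReLU units.

Apart from the term involving $M_k$, every pre-activation in this layer equals $\pm t_k$ plus a constant. Moreover, $t_k$ is a linear form in the outputs of the preceding layer. The weight matrix of layer $k$ is thus a matrix of rank at most one plus a zero-padded copy of $\eta M_k$. Its rank is at most $r$. The output matrix is a single row.

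### A.6 PROOF OF THEOREM 5

*Proof.* **Step 1: addresses.** Let
$$\Gamma=\{(i,j)\in[N]^2:\min\{i,j\}\le r-1\}.$$
An *address* is a pair $\pi=(\ell,v)$ with level $\ell\in[L-3]$, of one of two kinds:

- *single:* $v=\tau_j(0)$ or $v=\tau_j(-C)$, where $j\in[N]$;
- *double:* $v=\tau_i(\tau_j(0))$, where $(i,j)\in\Gamma$.

The second expression is defined because $1<\tau_j(0)<N+1<C$. The number of addresses at each level is
$$P=2N+(r-1)(2N-r+1)=2Nr-(r-1)^2.$$

Put $x_\pi=v-(\ell-1)C$, and consider the orbit $\bar t_1=x_\pi$, $\bar t_{k+1}=T(\bar t_k)$. Since $v-C<-N-2$, its first $\ell-1$ steps are translations by $C$, and $\bar t_\ell=v$. It then continues in one of three ways:
$$v\to0,\qquad v\to-C\to0,\qquad v\to\tau_j(0)\to0.$$
Let $a\le\ell+2$ be the first index with $\bar t_a=0$. For $k<a$, the point $\bar t_k$ lies in $(-\infty,-N-2)$ or in one of the intervals $(1,2),\dots,(N,N+1)$, and $T'(\bar t_k)\ne0$. Put
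$$\kappa_\pi=\prod_{k<a}T'(\bar t_k)\ne0.$$

**Step 2: the word read at an address.** Fix the data and a number $\mu$. Run the network on $x=x_\pi+\eta\mu/\kappa_\pi$, and let $\eta\downarrow0$. Write $\bar h_0=0$, $\bar h_{k,j}=\psi(\bar t_k-j)$, and
$$\phi_k(t)=\sum_{j=1}^N\big(\alpha_{k,j}\psi(t-j)+u_j\beta_{k,j}\psi'(t-j)\big).$$
We claim that, for $k\le a$,
$$t_k=\bar t_k+\eta\delta_k+\mathcal O(\eta^2),\qquad h_{k-1}=\bar h_{k-1}+\mathcal O(\eta),$$
where $\delta_1=\mu/\kappa_\pi$ and
$$\delta_{k+1}=T'(\bar t_k)\delta_k+\phi_k(\bar t_k)+\sum_{j=1}^Nu_j\psi'(\bar t_k-j)(M_k\bar h_{k-1})_j.\tag{5}$$
In this proof, the implied constants may depend on everything except $\eta$.

The claim holds for $k=1$. Suppose it holds for some $k<a$. For small $\eta$ we have $|t_k|>3\eta$, so the $g$-term in (4) vanishes. All other units are evaluated near points where they are smooth. Taylor expansion of (3) and (4) gives the claim for $k+1$.

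It follows that
$$t_a=\eta(\mu+\Lambda_\pi)+\mathcal O(\eta^2),\tag{6}$$
where $\Lambda_\pi$ depends only on the address and the data. We compute it from (5), using $\bar h_{\ell-1}=0$ and the vanishing of $\psi$ and $\psi'$ on $(-\infty,0)$. For a single address,
$$\Lambda_\pi=\phi_\ell(v).\tag{7}$$
For the double address indexed by $(i,j)$, with $v'=\tau_j(0)$,
$$\Lambda_\pi=S'(v')\phi_\ell(v)+\phi_{\ell+1}(v')+\sum_{j'\le j}\sum_{i'\le i}u_{j'}\psi'(v'-j')\,(M_{\ell+1})_{j'i'}\,\psi(v-i').\tag{8}$$

**Step 3: the words can be chosen independently.** Let a nonempty open interval $I_\pi$ be given for every address. We find data satisfying the rank constraints such that $\Lambda_\pi\in I_\pi$ for all $\pi$. Data not specified below are zero.

First choose $\alpha_\ell$ and $\beta_\ell$ for every $\ell\in[L-3]$, taking $j=1,\dots,N$ in order. On $(j,j+1)$, the terms of $\phi_\ell$ with larger index vanish, and those with smaller index are already fixed. The $j$-th term is
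$$(t-j)^{d-1}\big(\alpha_{\ell,j}(t-j)+d\,u_j\beta_{\ell,j}\big).$$
It can take arbitrary values at the two distinct points $\tau_j(0)$ and $\tau_j(-C)$. By (7), this handles all single addresses.

If $r=1$, there are no double addresses. Otherwise, fix a level $\ell$. The set $\Gamma$ is closed under decreasing either coordinate. Thus (8) defines an affine map $\mathbb R^\Gamma\to\mathbb R^\Gamma$ of the entries $(M_{\ell+1})_{ji}$ with $(i,j)\in\Gamma$. When the indices are ordered by $i+j$, its linear part is triangular, with diagonal entries
$$u_j\psi'(v'-j)\psi(v-i)\ne0.$$
The map is therefore bijective, and the choices that put all these $\Lambda_\pi$ in their intervals form a nonempty open set.

The entries in question fill the first $r-1$ rows and columns of $M_{\ell+1}$. Choose them in the open set so that the leading $(r-1)\times(r-1)$ block $X$ is invertible. Complete the matrix as
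$$M_{\ell+1}=\begin{pmatrix}X&Y\\ Z&ZX^{-1}Y\end{pmatrix}.$$
It has rank $r-1$, and the completed entries occur in neither (7) nor (8). Different levels use different matrices, so all requirements hold simultaneously.

**Step 4: shattering.** Put $s_\ell=L-2-\ell$. Consider all pairs $(\pi,\omega)$ in which $\pi$ has level $\ell$ and $\omega\in[s_\ell]\times[q]$. Their number is
$$qP\sum_{\ell=1}^{L-3}s_\ell=qP\binom{L-2}2.$$
To each pair assign the input
$$x_{\pi,\omega}=x_\pi+\eta\mu_\omega/\kappa_\pi.$$

Let $y$ be any labeling of the pairs. For each $\pi$, let $I_\pi$ be the interval that Lemma 6 assigns to the labels $y_{\pi,\cdot}$. Choose data by Step 3. These data do not depend on $\eta$.

By (6), on input $x_{\pi,\omega}$ and for small $\eta$, we have
$$t_a/\eta=w+\mu_\omega\qquad\text{with}\qquad w=\Lambda_\pi+\mathcal O(\eta)\in I_\pi.$$
In particular, $|t_a|\le2\eta$. Since $h_{a-1}$ stays bounded, the pre-activations in (3) at layer $a$ equal $-j+\mathcal O(\eta)$ and are negative. Also $c(t_a)=\sigma(t_a-\frac12)=0$. Hence
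$$h_a=0,\qquad t_{a+1}=\eta g(t_a/\eta),\qquad |t_{a+1}|\le2\eta.$$
The same reasoning applies to each later layer. As $L-a\ge s_\ell$, Lemma 6 gives
$$t_L=\eta\,g^{\circ(L-a)}(w+\mu_\omega)=2\eta\,y_{\pi,\omega}.$$

There are finitely many pairs and labelings, so one value of $\eta>0$ works for all of them. With this value, the inputs do not depend on the labeling, and every labeling is realized with nonzero outputs. In particular, the inputs are distinct and are shattered.

For $d=1$, these are already ReLU networks. For $d\ge2$, apply Lemma 5 to the at most $Q+7$ ReLU units of each layer. In both cases the width is at most $N+(d+1)(Q+7)\le n$, the depth is $L$, and all ranks are at most $r$. $\square$
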